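\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\at}{\alpha_{\rm tree}}

\title{Efficient algorithms cross the clustering transition of random $K$-SAT for every $K\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations and approximate master equations indicate that stochastic algorithms keep solving random 3-SAT after the clustering transition. We prove that efficient search does continue past this point, for every clause length. Let $\alpha_d(K)$ be the clustering threshold, defined as the onset of point-to-set correlations (reconstruction) in the uniform measure over solutions. For every $K\ge3$ there are $\delta>0$ and a randomized polynomial-time algorithm that solves random $K$-SAT with high probability at all densities up to $\alpha_d(K)+\delta$. In particular, clustering strictly precedes unsatisfiability. The main step shows that the rearrangements needed to flip a variable stay uniformly small on the whole non-reconstructible phase. The algorithm anneals to a nearly typical assignment just below the transition, and then leaves equilibrium to repair the remaining clauses. The proof uses compactness and gives no numerical value for $\delta$ or for the constants in the algorithm.
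\end{abstract}

Random $K$-SAT asks for an assignment of $N$ Boolean variables satisfying $M=\lfloor\alpha N\rfloor$ random clauses of length $K$. According to the cavity method, the uniform measure over solutions acquires long-range correlations and breaks into clusters at a density $\alpha_d$ below the satisfiability threshold $\alpha_s$ \cite{KMRSZ,MRS}. For $K=3$ the predicted values are $3.86$ and $4.267$. Equilibrium dynamics should slow down at $\alpha_d$, but algorithms that need only one solution seem not to notice it. Focused Metropolis Search (FMS) works in simulations up to $\alpha\approx4.2$ \cite{SAO}. Machado, Gonz\'alez-Garc\'ia and Mulet \cite{MGM} reproduced this behavior with a closure of the master equation that keeps only local correlations. They also turned the closure into a decimation algorithm that reaches $\alpha\approx4.05$. This evidence is numerical.

The rigorous results are of two kinds. For $K=3$, greedy algorithms are proved to work up to $\alpha=3.52$ \cite{KKL}. For large $K$, Coja-Oghlan's algorithm reaches $\alpha_d$ to leading order \cite{Fix}, and two recent samplers work at every density below $\alpha_d$ \cite{WYYZb,GSZa}. Also for large $K$, Wang, Yin, Yu and Zhang \cite{WYYZa} located $\alpha_d$ and proved that typical solutions freeze only at a higher density, as had been proved for colorings \cite{SZ} and predicted for hypergraph bicoloring \cite{BS}. These works use estimates that require $K$ to be large, and their search guarantees do not pass $\alpha_d$.

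Here we prove that polynomial-time search goes strictly beyond $\alpha_d$ for every $K\ge3$. For small $K$ neither the location nor the order of the transition is rigorously known, so the proof cannot compare two computed thresholds. We show instead that a model close to having frozen variables must already be reconstructible. Solutions below $\alpha_d$ therefore have a reserve of flexibility that does not vanish as $\alpha\uparrow\alpha_d$. The algorithm spends this reserve on $\delta N$ additional clauses.

\section{Local equations}

Fix $K\ge3$. The formula $\Phi$ has variables $\sigma_v=\pm$ and independent clauses, each with $K$ distinct uniformly chosen variables and fair signs. Two variables are adjacent if they share a clause. We write $\mu_\Phi$ for the uniform measure over solutions, and ``w.h.p.'' for ``with probability tending to one as $N\to\infty$''. Following \cite{KMRSZ,WYYZa}, let $\alpha_d$ be the largest number such that, at every smaller density, $\Phi$ is satisfiable w.h.p.\ and
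\begin{equation}\label{eq:graph}
\lim_{r\to\infty}\limsup_{N\to\infty}\E\big|\mu_\Phi(\sigma_v=+\mid\sigma_w:\operatorname{dist}(v,w)\ge r)-\mu_\Phi(\sigma_v=+)\big|=0 .
\end{equation}
The average is over $\Phi$, a uniform variable $v$ and $\sigma\sim\mu_\Phi$. Unsatisfiable formulas contribute zero. The first moment bound gives $\alpha_d<2^K$.

Locally, $\Phi$ is a random tree with root $o$. Each variable has $\mathrm{Poi}(d)$ child clauses, where $d=K\alpha$, and each clause has $K-1$ child variables. Belief Propagation (BP) marks each variable $w$ with the probability $\eta_w\in(0,1)$ that its literal in the parent clause is false when that clause is removed. At the root, $\eta_o$ is the probability of $+$. In terms of the fields $h_w=\ln[\eta_w/(1-\eta_w)]$, the equations are
\begin{equation}\label{eq:bp}
h_v=\sum_{a\text{ child of }v}\pm u_a,\qquad u_a=-\ln(1-\pi_a),\qquad\pi_a=\prod_{w\text{ child of }a}\eta_w .
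\end{equation}
The signs are set by the literals, and are independent and fair.

A law $\nu$ on $\mathbb R$ is a \emph{fixed point} if independent inputs of law $\nu$ give an output of law $\nu$. It defines a marked tree obeying Eq.~\ref{eq:bp}, in which the marked subtrees at any given depth are independent copies of the whole. Given this tree, we define a measure $\mu$ on its solutions. On the first $r$ generations, the weight of a satisfying assignment is the product of $\eta_w$ or $1-\eta_w$ over the variables at depth $r$, according to whether $w$ is false or true. Let $\mu_w$ be the same measure for the subtree of $w$, and let $Y_r$ be the values at depth $r$.

We call $(\alpha,\nu)$ \emph{liquid} if $0<\alpha\le2^K$, $\nu$ is a fixed point at density $\alpha$, and
\[
\E\,\big|\mu(\sigma_o=+\mid Y_r)-\eta_o\big|\longrightarrow0\qquad(r\to\infty).
\]
Let $\at$ be the supremum of the densities of liquid pairs. This is the criterion used in the cavity computation of $\alpha_d$ \cite{MRS}. We assume neither uniqueness of $\nu$ nor monotonicity in $\alpha$.

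A clause is \emph{critical} for $v$ if $v$ provides its only true literal. To flip $v$, one must flip another variable in each of its critical clauses. The size of the minimal rearrangement \cite{Sem} is the solution in $\{1,2,\dots,\infty\}$ of
\begin{equation}\label{eq:S}
S_v=1+\sum_{a\text{ critical for }v}\ \min_{w\in a\setminus v}S_w .
\end{equation}
This makes sense for any assignment of any formula. On the rooted tree we sum over child clauses only, which does not affect $S_o$. The event $S_v\le s$ depends only on the ball of radius $s$ around $v$. An \emph{$s$-defect} of an assignment is a violated clause or a variable with $S_v>s$.

\section{Two algorithms}

{\bf Annealing} works on the factor graph, whose nodes are the variables and the clauses. The state of a variable node is one bit. The state of a clause node consists of $K$ bits that satisfy the clause. Each node $x$ receives a law $p_x$, which is computed from a bounded neighborhood and approximates its BP marginal. Each half-edge $e$ reads one bit of its node. Let $z_e$ be that bit, shifted and scaled to have mean zero and variance one under $p_x$. An edge $ef$ has weight
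\[
\psi_{ef}=1+\theta z_ez_f ,
\]
with $\theta$ slightly below one. With exact marginals and $\theta=1$, this weight would force the two bits to agree.

The half-edges are sorted into finitely many colors according to their neighborhoods. Let $X_c$ be the sum of $z_e$ over the half-edges of color $c$. For a set $G$ of edges put
\begin{equation}\label{eq:W}
W_G(\sigma)=\exp\Big(-\frac LN\sum_cX_c^2\Big)\prod_xp_x(\sigma_x)\prod_{ef\in G}\psi_{ef}(\sigma).
\end{equation}
In the Metropolis dynamics for $W_G$, each node proposes a new state from $p_x$ at rate one. Let $P_t$ be the kernel obtained by running it for an exponential time of mean $t$.

\begin{algorithm}[H]
\caption{Annealing}\label{alg:anneal}
\begin{algorithmic}[1]
\State Compute the laws $p_x$ and the colors. Discard a small fraction of the edges (Appendix \ref{app:net}).
\State Set $G=\emptyset$ and draw $\sigma$ with probability proportional to $W_\emptyset$, by rejection.
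\For{each remaining edge $ef$, color by color and in random order within a color}
\State Draw $\sigma'\sim P_t(\sigma,\cdot)$ until a draw is accepted, accepting with probability proportional to $\psi_{ef}(\sigma')$.
\State Set $\sigma=\sigma'$ and add $ef$ to $G$.
\EndFor
\State \Return the bits of the variable nodes.
\end{algorithmic}
\end{algorithm}

Edge weights that preserve the marginals are used for regular graphs in \cite{GSZb}, and constraints are inserted one at a time in \cite{GZ,WYYZb}.

{\bf Repair} receives an assignment $\sigma$ and an integer $s$, and builds a small set $B$ of variables to reassign. A clause is \emph{exposed} if none of its true literals under $\sigma$ lies outside $B$. The procedure adapts the last two phases of \cite{Fix}. A related one for large $K$ appears in \cite{WYYZa}.

\begin{algorithm}[H]
\caption{Repair}\label{alg:repair}
\begin{algorithmic}[1]
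\State Put in $B$ all variables of every clause that is violated or contains a variable with $S_v>s$.
\While{some exposed clause $a$ is neither a link nor contained in $B$}
\State {\bf if} $a$ has exactly one variable $v$ in $B$, add to $B$ a variable $w\in a\setminus v$ of smallest $S_w$, and call $a$ a \emph{link} with ends $v,w$;
\State {\bf else} add all variables of $a$ to $B$, and call $a$ a \emph{junction}.
\EndWhile
\State Match the exposed clauses to distinct variables of their own, using one of its ends for each link.
\State \Return $\sigma$ with each matched variable set to satisfy its clause.
\end{algorithmic}
\end{algorithm}

\section{Results}

\begin{theorem}\label{thm:main}
For every $K\ge3$ we have $\alpha_d\le\at$, and there are $\delta>0$ and a randomized polynomial-time algorithm that finds a solution of $\Phi$ w.h.p.\ at every density $\alpha\le\at+\delta$.
\end{theorem}

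The algorithm and the exponent of its running time depend on $K$. The gain $\delta$ comes from the next theorem, whose constant does not depend on the distance to the transition.

\begin{theorem}\label{thm:S}
For every $K\ge3$ and $\lambda>0$ there is $C<\infty$ such that $\E e^{\lambda S_o}\le C$ for all liquid pairs.
\end{theorem}

The mechanism is the following. Near a freezing point, flipping a variable requires flipping a long chain of critical clauses, and the expected number of usable chains of a given length stays bounded. The clauses attached to a chain give noisy information on whether it has been flipped. That information accumulates along the chain, so a distant boundary almost determines variables that are not logically frozen. This contradicts non-reconstruction. Appendices \ref{app:tail}--\ref{app:frozen} contain the proof.

The other appendices prove three further statements.

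\begin{proposition}\label{prop:graph}
The densities of liquid pairs are dense in $(0,\alpha_d)$.
\end{proposition}

\begin{proposition}\label{prop:anneal}
Let $(\alpha,\nu)$ be liquid and suppose $\P(S_o>s)<\beta/2$. For suitable parameters and all densities close enough to $\alpha$, Algorithm \ref{alg:anneal} returns, in polynomial time and with probability bounded away from zero, an assignment with at most $\beta N$ $s$-defects. The probability includes the choice of the formula.
\end{proposition}

\begin{proposition}\label{prop:repair}
There is $\lambda=\lambda(K)$ such that, for every sufficiently large fixed $s$ and every $\alpha\le2^K+1$, w.h.p.\ Algorithm \ref{alg:repair} turns every assignment with at most $e^{-\lambda s}N$ $s$-defects into a solution.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Proposition \ref{prop:graph} gives $\alpha_d\le\at$. Take $\lambda$ from Proposition \ref{prop:repair}. By Theorem \ref{thm:S}, applied with $2\lambda$, there is a large $s$ such that $\P(S_o>s)<e^{-\lambda s}/4$ for all liquid pairs. Put $\beta=e^{-\lambda s}/2$. Let $\delta$ be small in terms of $K$ and $s$ only. Choose a rational $\alpha_0$ within $\delta$ of $\at$ to which Proposition \ref{prop:anneal} applies. Adding random clauses if necessary, assume $\alpha\ge\alpha_0$. Let $\Phi_0$ consist of the first $\lfloor\alpha_0N\rfloor$ clauses of $\Phi$.

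The algorithm makes $N$ trials. In each it redraws every clause of $\Phi_0$ independently with probability $\delta$, runs Annealing on the resulting formula $\Phi_0'$, and then runs Repair on $\Phi$. It outputs any solution found.

W.h.p.\ each $\Phi_0'$ differs from $\Phi$ in $O_K(\delta N)$ clauses. Also w.h.p., the squared sizes of the balls of radius $s$ in $\Phi$ sum to $O_{K,s}(N)$. By Cauchy--Schwarz, only $O_{K,s}(\sqrt\delta N)$ of these balls meet a changed clause. For small $\delta$, an assignment with at most $\beta N$ defects in $\Phi_0'$ thus has at most $2\beta N$ in $\Phi$, and Repair succeeds on it.

It remains to see that Annealing succeeds in some trial. For some $c>0$, the set $\mathcal A$ of formulas on which it succeeds with probability at least $c$ has probability at least $c$. Let $\mathcal B$ be the set of $\Phi_0$ with $\P(\Phi_0'\in\mathcal A\mid\Phi_0)<N^{-1/2}$. Reverse hypercontractivity \cite{MOS} states that, on any finite product space, two sets of probability at least $x$ satisfy $\P(\Phi_0\in\mathcal B,\Phi_0'\in\mathcal A)\ge x^{C}$, where $C$ depends only on $\delta$. The left side is at most $N^{-1/2}$, so $\P(\mathcal B)\to0$. Outside $\mathcal B$, one of the $N$ trials succeeds w.h.p.
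\end{proof}

\section{Discussion}

The clustering transition is not the algorithmic threshold of random $K$-SAT for any $K\ge3$. This proves the qualitative phenomenon behind the simulations in \cite{SAO,MGM}, whether the transition is continuous or discontinuous. The result depends on the form of the constraints. It needs the strict inequality in Eq.~\ref{eq:strict}, which says that a clause can carry soft information about a variable. For parity constraints BP messages are either certain or uninformative, and clustering and freezing coincide.

We have not analyzed FMS or the decimation of \cite{MGM}, and our $\delta$ may be tiny. The value $3.86$ also remains a numerical estimate, so we do not claim a new explicit density for 3-SAT. Theorem \ref{thm:main} does reduce that task to a question on trees. Certifying non-reconstruction for one BP fixed point at one density would prove that a polynomial-time algorithm works beyond that density.

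\begin{thebibliography}{99}
\bibitem{KMRSZ} F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a. Gibbs states and the set of solutions of random constraint satisfaction problems. \emph{PNAS} 104:10318, 2007.
\bibitem{MRS} A. Montanari, F. Ricci-Tersenghi and G. Semerjian. Clusters of solutions and replica symmetry breaking in random $k$-satisfiability. \emph{J. Stat. Mech.} P04004, 2008.
\bibitem{SAO} S. Seitz, M. Alava and P. Orponen. Focused local search for random 3-satisfiability. \emph{J. Stat. Mech.} P06006, 2005.
\bibitem{MGM} D. Machado, J. Gonz\'alez-Garc\'ia and R. Mulet. Local equations describe unreasonably efficient stochastic algorithms in random K-SAT. arXiv:2504.06757.
\bibitem{KKL} A. Kaporis, L. Kirousis and E. Lalas. The probabilistic analysis of a greedy satisfiability algorithm. \emph{Random Struct. Algorithms} 28:444, 2006.
\bibitem{Fix} A. Coja-Oghlan. A better algorithm for random $k$-SAT. \emph{SIAM J. Comput.} 39:2823, 2010.
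\bibitem{WYYZb} C. Wang, Y. Yin, Y. Yu and Y. Zhang. Single-site Glauber dynamics samples solutions of random $k$-SAT up to reconstruction. arXiv:2612.37672.
\bibitem{GSZa} A. Galanis, D. \v Stefankovi\v c and X. Zhang. Sampling solutions of random $k$-SAT up to the reconstruction threshold. arXiv:2612.35227.
\bibitem{WYYZa} C. Wang, Y. Yin, Y. Yu and Y. Zhang. Single-variable connectivity in random $k$-SAT. arXiv:2611.05981.
\bibitem{SZ} A. Sly and Y. Zhang. Reconstruction of colourings without freezing. arXiv:1610.02770.
\bibitem{BS} L. Budzynski and G. Semerjian. The asymptotics of the clustering transition for random constraint satisfaction problems. arXiv:1911.09377.
\bibitem{Sem} G. Semerjian. On the freezing of variables in random constraint satisfaction problems. arXiv:0705.2147.
\bibitem{GSZb} A. Galanis, D. \v Stefankovi\v c and X. Zhang. Simulated annealing and non-reconstruction for general spin systems on random regular graphs. arXiv:2612.35408.
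\bibitem{GZ} A. Galanis and X. Zhang. Sampling colourings of $G(n,d/n)$ down to non-reconstruction. arXiv:2611.40185.
\bibitem{MOS} E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. \emph{Geom. Funct. Anal.} 23:1062, 2013.
\bibitem{KS} H. Kesten and B. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37:1463, 1966.
\bibitem{GR} L. Goldstein and G. Reinert. Stein's method and the zero bias transformation with application to simple random sampling. \emph{Ann. Appl. Probab.} 7:935, 1997.
\bibitem{RU} T. Richardson and R. Urbanke. \emph{Modern Coding Theory}. Cambridge University Press, 2008.
\bibitem{BC} C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probab. Theory Related Fields} 163:149, 2015.
\end{thebibliography}

\appendix

\section{Tails of fields and rearrangements}\label{app:tail}

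Since $K\ge3$, Eqs.~\ref{eq:bp} and \ref{eq:S} are both controlled by a minimum over at least two children. This turns one weak tail bound into all exponential moments.

\begin{lemma}\label{lem:tail}
There are $\varepsilon_0,m_*>0$, depending only on $K$, with the following property. Take any fixed point with $\alpha\le2^K$, and let $X=|h_o|$ or $X=S_o$. If $\P(X>y_0)\le\varepsilon_0$ for some $y_0\ge1$, then $\E e^{X/y_0}\le m_*$, and $\E e^{\lambda X}\le C(K,\lambda,y_0)$ for all $\lambda>0$.
\end{lemma}

\begin{proof}
With independent copies $X_a,X_a'$ of $X$, we have for all $y$
\[
\P(X>y)\le2\,\P\Big(1+\sum_{a=1}^{\mathrm{Poi}(d)}\big(1+\min(X_a,X_a')\big)>y\Big).
\]
For $|h_o|$ this follows from $u_a\le\ln2+\min_w|h_w|$. For $S_o$, sum over the two values of $\sigma_o$. Given that value, the children of the clauses it satisfies have the law $\bigotimes\mu_w$, and only those clauses can be critical.

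The inequality is preserved when $X$ is truncated at a constant, so we may assume $X$ bounded. Then $m(\lambda)=\E e^{\lambda X}$ is continuous, and
\[
m(\lambda)\le2e^\lambda\exp\big(de^\lambda\,\E e^{\lambda\min(X,X')}\big).
\]
For $\lambda\le1/y_0$ the last expectation is at most $e+\varepsilon_0m(\lambda)$. Put $m_*=2e\exp(K2^Ke(e+1))$ and $\varepsilon_0=1/(2m_*)$. Then $m(\lambda)\le2m_*$ implies $m(\lambda)\le m_*$. Since $m(0)=1$, continuity gives $m(1/y_0)\le m_*$. Finally $\E e^{2\lambda\min(X,X')}\le m(\lambda)^2$, so the same display bounds $m(2\lambda)$ in terms of $m(\lambda)$.
\end{proof}

In particular, each individual fixed point has all exponential moments.

\section{Chains and a uniform bound on the fields}\label{app:chain}

A \emph{chain} of length $\ell$ has variables $v_1,\dots,v_\ell$ and clauses $a_1,\dots,a_{\ell-1}$. The clause $a_i$ contains $v_i$, $v_{i+1}$ and $K-2$ \emph{side variables}. Each $v_i$ also has $\mathrm{Poi}(d)$ \emph{side clauses}. Signs are fair. Independent marked trees hang from the side variables and from the children of the side clauses. By the Mecke formula for Poisson processes, an expected sum over paths in the tree is an expectation over a chain, with a factor $\kappa=d(K-1)$ per step.

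For a chain clause $a$, let $\pi_a$ be the product of $\eta_w$ over its side variables. Let $\omega_i^\pm$ be the product of $1-\pi_b$ over the side clauses $b$ of $v_i$ that the value $\pm$ does not satisfy. A configuration of the chain has weight $\prod_i\omega_i^{\sigma_{v_i}}$, times $1-\pi_a$ for each chain clause satisfied by neither of its chain variables. Let $Z$ be the total weight. If two chains are joined by a clause $a$, then
\begin{equation}\label{eq:join}
(1-\pi_a)Z_1Z_2\le Z\le Z_1Z_2 .
\end{equation}
Treat the spins as $0/1$ bits. Taking the determinant of the product of transfer matrices shows that the two ends have absolute covariance $C_\ell=Z^{-2}\prod_i\omega_i^+\omega_i^-\prod_i\pi_{a_i}$. Put $\chi_\ell=\kappa^{\ell-1}\E C_\ell^2$. By Eq.~\ref{eq:join} and Lemma \ref{lem:tail}, $\chi_{\ell+\ell'}\asymp\chi_\ell\chi_{\ell'}$. Fekete's lemma gives $\chi_\ell\asymp\Lambda^\ell$ for some $\Lambda>0$. Here the implied constants may depend on $(\alpha,\nu)$.

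For a variable $w$ of the tree, at depth $|w|$, define its regression coefficient on the root,
\[
g_w=\mu(\sigma_w=+\mid\sigma_o=+)-\mu(\sigma_w=+\mid\sigma_o=-).
\]
These coefficients multiply along paths. If $|w|=r\ge2$, the variables strictly between $o$ and $w$ form a chain, attached by two clauses $a,a'$. The transfer matrix from $o$ to $w$, divided by $Z$, has determinant $\pm\pi_a\pi_{a'}C_{r-1}$ and entries in $[(1-\pi_a)(1-\pi_{a'}),1]$. Hence
\begin{equation}\label{eq:g}
\eta_w(1-\eta_w)\pi_a\pi_{a'}C_{r-1}\le|g_w|\le\bar g_w:=\frac{C_{r-1}}{(1-\pi_a)^2(1-\pi_{a'})^2}.
\end{equation}
Set $\bar g_w=1$ for $|w|\le1$. The upper bound does not depend on the subtree of $w$. It holds for arbitrary fields at $o$ and $w$, and also for the coefficient of $o$ on $w$. With $V_r=\sum_{|w|=r}g_w^2$ we obtain $\E V_r\asymp\E\sum_{|w|=r}\bar g_w^2\asymp\Lambda^r$.

The next lemma is the Kesten--Stigum bound \cite{KS} in this setting.

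\begin{lemma}\label{lem:ks}
A liquid pair has $\Lambda\le1$.
\end{lemma}

\begin{proof}
Suppose $\Lambda>1$. Let $V^u$ denote $V_{r-|u|}$ for the subtree of $u$. Grouping pairs of paths by their last common variable gives
\[
V_r^2\le V_r+\sum_{|u|<r}\bar g_u^2\sum_{w\ne w'}V^wV^{w'},
\]
where $w,w'$ lie one generation below $u$. Hence $\E V_r^2=O(\sum_j\Lambda^{j}\Lambda^{2(r-j)})=O(\Lambda^{2r})$.

The conditional means of $\sum_{|w|=r}g_w\mathbf 1\{\sigma_w=+\}$ given $\sigma_o=\pm$ differ by $V_r$. Revealing the spins clause by clause bounds both conditional variances by $K\sum_{|u|\le r}\bar g_u^2(V^u)^2$, which has expectation $O(\Lambda^{2r})$. By the Paley--Zygmund and Markov inequalities, with probability bounded away from zero the means differ by a fixed multiple of the standard deviations. The two conditional laws of $Y_r$ then stay apart in total variation, so the pair is not liquid.
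\end{proof}

\begin{lemma}\label{lem:fields}
For every $\lambda>0$, $\E e^{\lambda|h_o|}$ is bounded uniformly over liquid pairs.
\end{lemma}

\begin{proof}
\emph{A one-step inequality.} Let $k(x)=e^{2x}/(1+e^x)^4$, the squared variance of a bit in a field $x$. On symmetric finite measures define
\[
\langle m,m'\rangle=\iint\E k(x+x'+h)\,m(dx)\,m'(dx'),\qquad h\sim\nu .
\]
This form is positive semidefinite, because $k\propto\operatorname{sech}^4(x/2)$ and the symmetric compound Poisson law $\nu$ have nonnegative Fourier transforms.

Let $m\ge0$ be even and integrable. Add fields $x,x'$ at the two ends of a chain, and let $A_\ell$ be the integral of $\kappa^{\ell-1}\E C_\ell^2$ against $m(x)m(x')\,dx\,dx'$. By Eq.~\ref{eq:g} and Lemma \ref{lem:ks}, $A_\ell$ is bounded. The covariance of the ends is the variance of any $v_i$ times the coefficients of both ends on $v_i$. Therefore $A_{\ell+\ell'-1}=\langle m_\ell,m_{\ell'}\rangle$. Here $m_\ell$ is the distribution of the field that $v_\ell$ receives from its left, weighted by $\kappa^{\ell-1}$ and by the squared coefficient of $v_1$ on $v_\ell$. Cauchy--Schwarz gives $A_{2\ell-1}/A_1\ge(A_\ell/A_1)^2$, so boundedness forces $A_2\le A_1$. With $f=m*\nu$, this reads
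\begin{equation}\label{eq:one}
\kappa\iint\E\,C(y,y')^2f(y)f(y')\,dy\,dy'\le\iint k(x+y)\,m(x)f(y)\,dx\,dy .
\end{equation}
Here $C(y,y')$ is the covariance of two variables in one clause, when their fields towards falsifying it are $y,y'$ and the other $K-2$ fields have law $\nu$.

\emph{Large fields violate it.} If the lemma fails, Lemma \ref{lem:tail} gives liquid pairs for which $y_j=\min\{y\ge1:\nu_j(|h|>y)\le\varepsilon_0\}$ tends to infinity. By the same lemma, along a subsequence $h/y_j$ converges in law to a symmetric $H\not\equiv0$ with an exponential moment. We may assume that $d$ converges too. Since $|u_a-(\min_wh_w)_+|\le\ln K$, the limit $H$ is a sum of $\mathrm{Poi}(d)$ independent terms $\pm U$, where $U=(\min_{1\le i\le K-1}H_i)_+$.

We use the zero-bias densities \cite{GR}
\[
m(x)=\tfrac d2\,\E[U;U>|x|],\qquad f(x)=\E[H;H>|x|].
\]
The Mecke formula gives $\E[H;H>x]=\frac d2\E[U;x-U<H\le x+U]$, with $U$ and $H$ independent. Thus $f(x)=\E m(x-H)$ almost everywhere. Since $U\le H_1$ when $U>0$, we also have
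\[
m(x)\le\tfrac d2\,\P(H>x)^{K-2}f(x)\qquad(x>0).
\]
Apply Eq.~\ref{eq:one} to $\nu_j$ and $m(\cdot/y_j)$, and divide by $y_j\int k$. The rescaled convolutions are bounded and converge to $f$ in $L^1$. So the right side tends to $\int mf\le dI$, where
\[
I=\int_0^\infty\P(H>x)^{K-2}f(x)^2\,dx\in(0,\infty).
\]
On the left put $y=xy_j$ and $y'=y+z$, with $x>0$. When the other rescaled fields exceed $x$, in the limit exactly one of the two variables satisfies the clause, and $C(y,y')^2\to k(z)$. By Fatou's lemma the left side has lower limit at least $d(K-1)I$. This is impossible for $K\ge3$.
\end{proof}

\section{No freezing at the edge of the liquid phase}\label{app:frozen}

Let $F_0$ contain all variables of the tree. Put $v\in F_{t+1}$ if some child clause of $v$ has all its children false and in $F_t$. These sets decrease to the set $F_\infty$ of frozen variables. If $o\in F_t$, then $Y_t$ determines $\sigma_o$. If $o\notin F_\infty$, then $S_o<\infty$. We abbreviate $\P(o\in F)$ to $\P(F)$.

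\begin{lemma}\label{lem:frozen}
If liquid pairs $(\alpha_j,\nu_j)$ converge weakly to $(\alpha,\nu)$, then $\P(F_\infty)=0$ for the limiting fixed point.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:S}]
By Lemma \ref{lem:tail}, it suffices to find one $y_0$ with $\P(S_o>y_0)\le\varepsilon_0$ for all liquid pairs. Otherwise there are liquid pairs with $\P_j(S_o>j)>\varepsilon_0$. By Lemma \ref{lem:fields}, a subsequence converges to a fixed point. The event $S_o>y$ depends on finitely many generations, so $\P(S_o=\infty)\ge\varepsilon_0$ in the limit. This contradicts Lemma \ref{lem:frozen}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:frozen}]
Suppose that $q=\P(F_\infty)>0$. The first two steps concern the limiting model.

\emph{Step 1: there are few chains of critical clauses.} In this proof chains are \emph{aligned}: after renaming values, $v_i$ is positive and $v_{i+1}$ is negative in $a_i$. Each step in the tree now contributes $\kappa/2$. Let $\rho_w=\mu_w(w\text{ false},\,w\in F_\infty)$. Let $\rho_a$ be its product over the side variables of a chain clause $a$, and $\rho_b$ its product over the children of a side clause $b$. Put $n_b^\pm=1-\rho_b$ if the value $\pm$ of the chain variable satisfies $b$, and $n_b^\pm=1-\pi_b$ otherwise. This is the weight with which $b$ is satisfied without freezing the chain variable. Define
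\[
\Pi_\ell=(\kappa/2)^{\ell-1}\,\E\Big[Z^{-1}\prod_a\rho_a\prod_bn_b^+\Big].
\]
Reversing the chain and exchanging $+$ with $-$ shows that $\Pi_\ell$ is unchanged if $n^+$ is replaced by $n^-$.

Let $\Delta_t=\P(F_t\setminus F_{t+1})$. Consider an aligned path $o=v_1,\dots,v_{\ell+1}$ with all values $+$, such that:
\begin{itemize}
\item its side variables are false and in $F_\infty$;
\item no side clause of $v_1,\dots,v_\ell$ has all its children false and in $F_t$;
\item $v_{\ell+1}\in F_t\setminus F_{t+1}$.
\end{itemize}
There is at most one such path, and its existence implies $o\in F_{t+\ell}\setminus F_{t+\ell+1}$. Attaching the last clause can only decrease $Z$. Hence
\[
\Delta_{t+\ell}\ge\tfrac\kappa2\,(q/2)^{K-2}\,\Pi_\ell^{(t)}\Delta_t ,
\]
where $\Pi_\ell^{(t)}>0$ is defined with $F_t$ in place of $F_\infty$ in $n_b^+$. It increases to $\Pi_\ell$. Since $\Delta_0>0$, all $\Delta_t$ are positive. Since $\Delta_t\to0$, we conclude that $\frac\kappa2(q/2)^{K-2}\Pi_\ell\le1$ for every $\ell$.

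\emph{Step 2: side clauses distinguish the two states of a chain.} For a side clause $b$, let $\tau_b$ be the probability under $\bigotimes\mu_w$ that some child is true and frozen. Consider three outcomes: this event, all children false and frozen, and anything else. Their weights are $(\tau_b,\rho_b,1-\tau_b-\rho_b)$ if the chain variable satisfies $b$, and $(\tau_b,0,1-\tau_b-\pi_b)$ if it does not. By Cauchy--Schwarz,
\begin{equation}\label{eq:strict}
\beta_b:=\tau_b+\sqrt{(1-\tau_b-\rho_b)(1-\tau_b-\pi_b)}\le\sqrt{n_b^+n_b^-}.
\end{equation}
The inequality is strict if $\tau_b>0$ and $\rho_b<\pi_b$. This has positive probability, since one child may be frozen true with positive probability while another has no child clauses. Write $\beta_b=(1-\gamma_b)\sqrt{n_b^+n_b^-}$ and
\[
\Gamma_\ell(x)=(\kappa/2)^{\ell-1}\,\E\Big[Z^{-1}\prod_a\rho_a\prod_b(1-x\gamma_b)\sqrt{n_b^+n_b^-}\Big],\qquad0\le x\le1 .
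\]
The arithmetic--geometric mean inequality and the reversal symmetry give $\Gamma_\ell(0)\le\Pi_\ell$. Adding a side clause does not increase $Z$. The Mecke formula therefore gives $-\Gamma_\ell'(x)\ge c\ell\,\Gamma_\ell(x)$, with $c=d\,\E[\gamma_b\sqrt{n_b^+n_b^-}]>0$. Thus
\begin{equation}\label{eq:decay}
\Gamma_\ell(1)\le e^{-c\ell}\,\Pi_\ell\longrightarrow0 .
\end{equation}

\emph{Step 3: a recursion in the $j$-th model.} Choose $t=t_j\to\infty$ so slowly that $\P_j(F_t)$ and $\P_j(F_{2t})$ both tend to $q$. Then $\epsilon_j=\P_j(F_t\setminus F_{2t})\to0$. Put $\xi_w=\sigma_w\mathbf 1\{w\in F_t\}$. By approximation at a fixed depth, $\eta_w$ and the $\mu_w$-probabilities of the three values of $\xi_w$ converge jointly in law to their analogues for $F_\infty$ in the limiting model.

For events $A,A'$ we use the Bhattacharyya affinity, familiar from coding theory \cite{RU}:
\[
\mathcal B_r(A,A')=\sum_y\sqrt{\mu(A,Y_r=y)\,\mu(A',Y_r=y)} .
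\]
It factorizes over independent branches, and it can only increase when the observation is coarsened. If $\sigma,\sigma'$ are independent samples given $Y_r$, the probability that $\sigma\in A$ and $\sigma'\in A'$ is at most $\mathcal B_r(A,A')$. Put
\[
x_r=\E_j\,\mathcal B_r(\{\xi_o=+\},\{\sigma_o=-\}).
\]
Then $x_r=0$ for $r\le t$.

Fix $\ell$, and take $j$ large and $r>t$. The part of $\{\xi_o=+\}$ with $o\notin F_{t+\ell}$ contributes at most $\sqrt{\epsilon_j}$ to $x_r$. If $o\in F_{t+\ell}$ under $\sigma$ and $\sigma'_o\ne\sigma_o$, then $\sigma'$ flips a child of the clause that forces $o$. Continuing, we find an aligned path $v_1,\dots,v_{\ell+1}$ that is all $+$ under $\sigma$ and all $-$ under $\sigma'$. Under $\sigma$, its side variables and $v_{\ell+1}$ are false and in $F_t$. We sum over paths, using subadditivity of the square root, and detach the last clause by Eq.~\ref{eq:join}. This gives
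\begin{equation}\label{eq:rec}
x_r\le\sqrt{\epsilon_j}+C\,x_{r-\ell}\,(\kappa/2)^{\ell-1}\,\E_j\Big[Z^{-1}\prod_w\mathcal B^w\prod_b\mathcal B^b\Big].
\end{equation}
The products run over the side variables and side clauses of a chain of length $\ell$. The factor $\mathcal B^w$ is the affinity under $\mu_w$ between $\{w\text{ false and in }F_t\}$ and the sure event. The factor $\mathcal B^b$ is the affinity between $\bigotimes\mu_w$ and its restriction to the event that some child of $b$ is true. The constant $C$ bounds $\frac\kappa2\E_j(1-\pi_a)^{-1}$ and is uniform by Lemma \ref{lem:fields}. The integrand is at most one, because $\prod_b\mathcal B^b\le\prod_i\sqrt{\omega_i^+\omega_i^-}\le Z$.

\emph{Step 4: the recursion contracts.} By Eq.~\ref{eq:decay}, fix $\ell$ with $C\Gamma_\ell(1)<1/2$. We claim that, for large $j$, $x_r\le2\sqrt{\epsilon_j}$ for all $r$. Otherwise, along a subsequence, let $r=r_j>t$ be the first failure.

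We first show that, for $1\le i\le\ell$, $\xi_o$ can be estimated from $Y_{r-i}$ with error probability tending to zero. Let $\sigma,\sigma'$ be independent given $Y_{r-i}$, and fix $n$. If $o\in F_{t+n}$ under $\sigma$, then $o$ is forced by a subtree whose leaves lie at depth $n$ and in $F_t$. If $\sigma'$ agrees with $\sigma$ on those leaves, it agrees on the whole subtree. In that case $\sigma'_o=\sigma_o$ and $o\in F_n$ under $\sigma'$. By symmetry between the samples,
\[
\tfrac12\P_j\big(\xi_o(\sigma)\ne\xi_o(\sigma')\big)\le\P_j(F_n\setminus F_{t+n})+\P_j\big(\exists\,w:\ |w|=n,\ \xi_w(\sigma)\ne0,\ \sigma'_w\ne\sigma_w\big).
\]
On the subtree of $w$, the density of $\mu$ with respect to $\mu_w$ is at most $1/\min(\eta_w,1-\eta_w)$. So, given the tree, the probability of the last event for one $w$ is at most this factor times a quantity of mean $2x_{r-i-n}\le4\sqrt{\epsilon_j}$. These factors and the number of $w$ are tight, so the last term tends to zero. The other term vanishes when $j\to\infty$ and then $n\to\infty$.

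Now coarsen the observations in Eq.~\ref{eq:rec} to the estimates of the $\xi_w$. We get $\mathcal B^w\le\rho_w+o(1)$ and $\mathcal B^b\le\beta_b+o(1)$ in probability, with $\rho_w,\beta_b$ computed from $F_t$. By bounded convergence, the coefficient of $x_{r-\ell}$ has upper limit at most $C\Gamma_\ell(1)<1/2$. Hence $x_r\le2\sqrt{\epsilon_j}$ for large $j$, which proves the claim.

Finally, $x_r\ge\P_j(\xi_o(\sigma)=+,\sigma'_o=-)$ for samples independent given $Y_r$. The $j$-th pair is liquid, so letting $r\to\infty$ yields
\[
\E_j\big[\mu(\xi_o=+)(1-\eta_o)\big]\le2\sqrt{\epsilon_j}.
\]
As $j\to\infty$ the left side has a positive limit, because $q>0$ and $\eta_o<1$. This is a contradiction.
\end{proof}

\section{From formulas to trees}

\begin{proof}[Proof of Proposition \ref{prop:graph}]
Take $\alpha$ uniform in a nondegenerate closed subinterval of $(0,\alpha_d)$. By dominated convergence, Eq.~\ref{eq:graph} holds for this mixture. Hence any fixed number of random variables are asymptotically independent under $\mu_\Phi$. Let $\nu_\Phi$ be the empirical law of the marginals of the $2N$ literals. Along a subsequence, $(\alpha,\nu_\Phi)$ converges in law to a random pair $(\alpha,\nu)$.

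Let $Z_M$ count the solutions of the first $M$ clauses. W.h.p.\ the terms $\ln(Z_M/Z_{M+1})$ sum to at most $N\ln2$ over our range of $M$, so a randomly chosen term is tight. But $Z_{M+1}/Z_M$ is at most the sum of the marginals of $K$ random literals. Thus $\nu$ almost surely has no atom at $0$, and by symmetry none at $1$. We regard it as a law of finite fields.

Expose the first $r$ generations around a random variable. Let $\Phi'$ be the formula that remains after removing the exposed clauses and the variables at depth less than $r$. Since $M$ is randomized, $\Phi'$ is within $o(1)$ in total variation of the same mixture on its own variables. The boundary variables are uniformly placed in $\Phi'$. So they are asymptotically independent under $\mu_{\Phi'}$, with marginals sampled from $\nu_{\Phi'}$.

Restoring the exposed part reweights $\mu_{\Phi'}$ by a bounded function of the boundary. Its mean is bounded away from zero in probability, because $\nu$ has no atoms at $0$ or $1$. This leaves the marginal of a further random variable asymptotically unchanged, so $\nu_{\Phi'}$ and $\nu_\Phi$ have the same limit. Given $(\alpha,\nu)$, the local law of $\mu_\Phi$ is therefore the tree measure with independent boundary fields of law $\nu$. The root is uniform, so its field also has law $\nu$, and $\nu$ is a fixed point. Eq.~\ref{eq:graph} now shows that $(\alpha,\nu)$ is almost surely liquid.
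\end{proof}

\section{Annealing on a random network}\label{app:anneal}

A \emph{network} consists of $O(N)$ nodes from a fixed finite list of types. A type specifies the law $p_x$ and at most $D$ colored half-edges. The law of the bit read by a half-edge depends only on its color. Colors come in pairs $c\ne c^*$, and an edge joins half-edges of paired colors. We assume $0<\theta<1$, $|z_e|\le D$ and $\psi_{ef}\ge1/D$.

On a tree, $\prod p_x\prod\psi_{ef}$ is a probability measure, which we call the \emph{tree law}. Deleting a branch amounts to taking a marginal, because each $z_e$ has mean zero. We make two assumptions on the tree law. They are required in every partial matching and for every free (unmatched) half-edge $e$, whenever the relevant neighborhood is a tree. Depth is measured from the node of $e$.
\begin{itemize}
\item[(a)] $\sum_f(\E z_ez_f)^2\le1/10$, summing over the outward half-edges of the nodes at depth $r$.
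\item[(b)] $\E m_e^2\le\varepsilon_*$, where $m_e$ is the conditional mean of $z_e$ given the states at depth $R$.
\end{itemize}
Set $m_e=0$ if the neighborhood is not a tree. The number $\varepsilon_*>0$ will be chosen in terms of $D$ and $r$ only. Below, $C_0$ depends only on $D$ and $r$, while $C$ and $c$ may depend on everything except $N$.

An \emph{ensemble} is a subset of the nodes together with a prescribed number of edges for each pair of colors, leaving at least $\gamma N$ free half-edges of every color. Here $\gamma>0$ is fixed. Let $G$ be a uniform matching with these numbers. Put $Z_G=\sum_\sigma W_G(\sigma)$, $\mu_G=W_G/Z_G$, and
\[
\E^*\phi=\E_G\sum_\sigma W_G(\sigma)\phi(G,\sigma).
\]
The \emph{weight} of an event is $\E^*$ of its indicator. Let $\bar X_c$ be the sum of $z_e$ over the free half-edges of color $c$.

\begin{lemma}\label{lem:planted}
For a large constant $L$ in Eq.~\ref{eq:W}, the following hold uniformly over ensembles.

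(i) $\E^*\exp\big(c(|X|^2+|\bar X|^2)/N\big)\le C$.

(ii) Fix $\epsilon>0$ and a bounded function of a bounded-radius neighborhood and its states. Outside an event of weight $e^{-\Omega(N)}$, its sum over nodes is within $\epsilon N$ of the mean obtained from a uniform $G$ and the tree law on each neighborhood.
\end{lemma}

\begin{proof}
Fix $\sigma$ and a pair of colors. Let $\mathcal T$ be the table that counts the edges and the free half-edges of these colors according to their bits. Let $b_c$ be the binomial probability that independent bits of color $c$ have the total seen in $\sigma$. Let $Q$ be the law of the table when all edges and free half-edges receive their bits independently, with each edge's pair tilted by $\psi$. By exchangeability, $\E_G[\prod\psi;\mathcal T]=Q(\mathcal T)/(b_cb_{c^*})$ for tables compatible with $\sigma$.

Stirling's formula gives $b_c\ge cN^{-1/2}e^{-CX_c^2/N}$. It also bounds each of the two binomial factors for free half-edges in $Q$ by $CN^{-1/2}e^{-c\bar X_c^2/N}$. Given $\sigma$, the edge counts determine the table. So for large $L$, the weight of given states and edge counts is at most
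\[
Ce^{-c(|X|^2+|\bar X|^2)/N}\prod_xp_x(\sigma_x)\times(\text{multinomial probabilities of the edge counts}).
\]
This proves (i). It also shows that, up to exponentially small weight, all counts of node states and all tables are within an arbitrarily small multiple of $N$ of their means.

Given the states and tables, $G$ is a uniform matching. For counts at their means, exploration from a half-edge finds the same types as under the uniform $G$, and gives the new node a state with law $p_x\psi$. This is the tree law. Switching two edges changes the sum in (ii) by $O(1)$, so Azuma's inequality completes the proof.
\end{proof}

Let $\mathcal L$ and $\mathcal E$ be the generator and Dirichlet form of the Metropolis dynamics, so that $P_t=(1-t\mathcal L)^{-1}$. For $\phi=P_tF$ define
\begin{equation}\label{eq:norm}
\|F\|_t^2=\mu_G(F\phi)=\mu_G(\phi^2)+t\mathcal E(\phi)=2\mu_G(F\phi)-\mu_G(\phi^2)-t\mathcal E(\phi).
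\end{equation}
We bound this quadratic form by repeated cavity deletions. A strategy of this kind is used for large $K$ in \cite{WYYZb}.

\begin{lemma}\label{lem:slow}
Let $Q_t$ be the maximum over colors $c,c'$ of $\E_G[Z_G\avg_{e,f}\|z_ez_f\|_t^2]$, where $e,f$ are uniform free half-edges of those colors. If $\varepsilon_*=\varepsilon_*(D,r)$ is small enough, there is a constant $A$ such that $Q_{N^A}\le C/N$ in every ensemble.
\end{lemma}

\begin{proof}
We show that, for $t\ge N^2$,
\begin{equation}\label{eq:cavity}
Q_t\le\tfrac12Q'+C/N ,
\end{equation}
where $Q'$ is the largest value of $Q_{t'}$, with $t'=t/C$, over ensembles with $O(1)$ fewer nodes and edges. Iterating $\lceil\log_2N\rceil$ times, with $\gamma/2$ in place of $\gamma$, proves the lemma.

\emph{Removing a neighborhood.} Let $B$ be the set of nodes at depth at most $r$ from $e$. Primes refer to the network without $B$. Given $B$, its internal edges and its outgoing half-edges, the rest of the matching is uniform in a smaller ensemble, and $Z_G\le CZ'$. So the event that $B$ contains a cycle or contains $f$ has weight $O(1/N)$, and we discard it.

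Let $e_1,\dots,e_k$ be the outgoing half-edges, with partners $f_1,\dots,f_k$. At cost $O(1/N)$ we may treat $f,f_1,\dots,f_k$ as independent uniform free half-edges of prescribed colors in $G'$. For the same reasons, their neighborhoods of depth $R$ are disjoint trees except with weight $O(1/N)$. Averaging over the tree law on $B$, define
\[
w=\E_B\prod_i(1+\theta z_{e_i}z_{f_i}),\qquad u=\E_B\Big[z_e\prod_i(1+\theta z_{e_i}z_{f_i})\Big].
\]
These are multilinear polynomials in the $z_{f_i}$, with at most $C_0$ coefficients, each at most $C_0$. We have $w\ge1/C_0$, and $w-1$ has no constant or linear term. The polynomial $u$ has no constant term. By (a), its linear coefficients satisfy $\sum_ib_i^2\le1/10$.

Let $\phi=P_t(z_ez_f)$. It is bounded and $\mathcal E(\phi)\le C/t$. Let $\bar\phi$ be its average over the states in $B$ under $\prod p_x$. The weights and rates change by bounded factors when $B$ is detached. Hence $\mu_G((\phi-\bar\phi)^2)$ and $\mathcal E'(\bar\phi)$ are both at most $C\mathcal E(\phi)$. The first factor in Eq.~\ref{eq:W} changes by $1+O(\zeta)$ when $O(1)$ nodes are removed or altered, where $\zeta=(1+|X'|)/N$. The last expression in Eq.~\ref{eq:norm} therefore gives
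\[
\frac{Z_G}{Z'}\|z_ez_f\|_t^2\le2\mu'(uz_f\bar\phi)-\mu'(w\bar\phi^2)-\tfrac{t'}2\mathcal E'(\bar\phi)+C\mu'(\zeta|\bar\phi|)+C/N .
\]

\emph{Local averaging.} The functions $\bar\phi$ and $\bar\phi^2$ have Dirichlet form $O(N^{-2})$. So they are within $O(1/N)$ in $L^2$ of their conditional means given the exterior of any bounded set. Inside either expectation we may thus replace a factor $z_{f_i}$ by $m_{f_i}$, with errors of the two kinds already displayed. Do this for every factor in $w$, and for all but one factor in each monomial of $u$. Call the results $\tilde w$ and $\tilde u$. We still have $\tilde w\ge1/C_0$, so $C\zeta|\bar\phi|\le\frac12\tilde w\bar\phi^2+C'\zeta^2$. The term $\zeta^2$ contributes $O(1/N)$ by Lemma \ref{lem:planted}(i).

Put $\Psi=P'_{t'}(\tilde uz_f)$, so that $\mu'(\tilde uz_f\bar\phi)=\mu'(\Psi\bar\phi)+t'\mathcal E'(\Psi,\bar\phi)$. Completing both squares bounds the remaining terms by
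\begin{equation}\label{eq:two}
2\mu'(\Psi^2/\tilde w)+2t'\mathcal E'(\Psi)=2\|\tilde uz_f\|_{t'}^2+2\mu'\big(\Psi^2(1/\tilde w-1)\big).
\end{equation}

\emph{Averaging over the half-edges.} Multiply Eq.~\ref{eq:two} by $Z'$ and take expectations. By (b) and Lemma \ref{lem:planted}(ii), we may assume that $m_e^2$ has average at most $2\varepsilon_*$ over the free half-edges of each color. Draw $\sigma\sim\mu'$ and $\sigma'\sim P'_{t'}(\sigma,\cdot)$, and let $O_c=\avg_ez_e(\sigma)z_e(\sigma')$ over the free half-edges of color $c$. The averaged squared norm of $z_{f_i}z_f$ is the mean of a product $O_cO_{c'}$, and $\E^*|O_cO_{c'}|\le Q'$ by Cauchy--Schwarz.

The linear part of $\tilde u$, multiplied by $z_f$, thus has mean squared norm at most $Q'/10+C/N$. Indeed, its cross terms contain two factors of size $O(|\bar X|/N)$. Every other monomial has an additional independent factor $m_{f_i}$, and contributes at most $C_0\varepsilon_*Q'+C/N$.

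For the second term of Eq.~\ref{eq:two}, use $|1/\tilde w-1|\le C_0\sum_{i\ne i'}|m_{f_i}m_{f_{i'}}|$, split $\Psi$ into monomials, and recall that $\mu'((P'_{t'}F)^2)\le\|F\|_{t'}^2$. The nonlinear monomials have just been bounded. A linear monomial involves at most one of $f_i,f_{i'}$, and averaging over the other gives a factor $\sqrt{2\varepsilon_*}$. Altogether,
\[
Q_t\le\big(\tfrac4{10}+C_0\sqrt{\varepsilon_*}\big)Q'+C/N .
\]
This is Eq.~\ref{eq:cavity} for small $\varepsilon_*$.
\end{proof}

\begin{lemma}\label{lem:run}
Run Algorithm \ref{alg:anneal} with $t=N^A$ on a uniform $G$ from an ensemble. For any event of weight $o(1)$, the final pair $(G,\sigma)$ avoids that event with probability at least $c-o(1)$.
\end{lemma}

\begin{proof}
At step $i$ the new edge is uniform among the pairs $a$ of free half-edges of the scheduled colors. The state moves with the kernel $P_t(\sigma,\sigma')\psi_a(\sigma')/P_t\psi_a(\sigma)$. Put $\bar\psi=\avg_a\psi_a$, so that $|\bar\psi-1|\le C|\bar X|^2/N^2$.

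We compare the algorithm with an auxiliary process that can die. It starts from the sub-probability measure $W_\emptyset$, whose mass is at least $c$ by Jensen's inequality. At each step it first draws $\sigma'\sim P_t(\sigma,\cdot)$. It then dies with probability $(1-\bar\psi(\sigma'))_+$. Otherwise it adds a pair $a$ chosen in proportion to $\psi_a(\sigma')$. Since $P_t$ preserves $W_G$, induction shows that its surviving law at step $i$ is dominated by the measure $\E^*$ of the $i$-th ensemble.

Let $s_i$ be its survival probability. Lemma \ref{lem:planted}(i) and Jensen's inequality give
\[
s_{i-1}-s_i\le\frac CN\,s_{i-1}\ln\frac C{s_{i-1}}.
\]
There are $O(N)$ steps, so the final survival probability is bounded away from zero.

Let $y_a=P_t\psi_a(\sigma)-1$. Let $y_i$ be its value for the pair chosen at step $i$, or zero if the process has died. The density of a surviving path with respect to the algorithm is at most $\prod_i(1+y_i)\le\exp(\sum_iy_i)$. In the auxiliary process,
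\[
\E[y_i\mid\text{past}]=\avg_ay_a^2+O(P_t|\bar\psi-1|),\qquad\E[y_i^2\mid\text{past}]\le C\avg_ay_a^2 .
\]
All terms on the right have expectation $O(1/N)$, by Lemmas \ref{lem:planted} and \ref{lem:slow}. Splitting $\sum_iy_i$ into a martingale and its compensator gives $\E|\sum_iy_i|\le C$. With probability bounded away from zero, the auxiliary process therefore survives, avoids the given event, and has bounded density. These paths have probability bounded away from zero under the algorithm.
\end{proof}

Every acceptance probability is bounded below, so the expected running time is polynomial. We may stop after a polynomial number of operations and round probabilities to polynomially many bits, losing only $o(1)$.

\section{From the formula to a network}\label{app:net}

\begin{proof}[Proof of Proposition \ref{prop:anneal}]
Let $\epsilon>0$ be small in terms of the liquid pair, $s$ and $\beta$.

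\emph{The marginals can be made local.} Cut each clause of the marked tree independently with probability $\epsilon$, and record the message $u_a$ that a cut clause sends to its parent. Condition on the first $n$ generations of the root component and on their recorded messages. The marks at depth $n$ remain independent. Changing the mark of $w$ changes $\eta_o$ by at most $\bar g_w$. By the Efron--Stein inequality and Lemma \ref{lem:ks}, the mean conditional variance of $\eta_o$ is at most
\[
(1-\epsilon)^n\,\E\sum_{|w|=n}\bar g_w^2\longrightarrow0 .
\]
So $\eta_o$ is a measurable function of the component and its recorded messages.

Now cut each clause of the formula with probability $\epsilon$. Label each edge of a cut clause with an independent message distributed as $u_a$. On the local limit of this labeled formula, the function just found defines BP messages in both directions. These give laws $p_x$ for the variables and the uncut clauses. On the root component they are distributed as the marginals of $\mu$.

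\emph{Choice of constants.} Put $\theta=1-\epsilon$. The tree law then copies the bit across each edge with probability $\theta$, and otherwise draws it independently. Consider the edges at the root, whose half-edges all read copies of $\sigma_o$.

Under $\mu$, the squared correlation of $\sigma_o$ and $\sigma_w$ is the product of their two regression coefficients, so it is at most $\bar g_w^2$. The sums in (a) therefore have total expectation $O(\theta^{2r})$. Choose $r$ so that they are all below $1/20$ except with probability $\epsilon$. Next choose $D\ge2/\epsilon$ so that the degrees and $|z_e|$ at these edges are below $D/2$ except with probability $\epsilon$. Note that $\psi\ge\epsilon\ge2/D$. This fixes $\varepsilon_*$. Noise on the edges only reduces the information in distant states. Since the pair is liquid, we can choose $R$ so that (b) holds with $\varepsilon_*/2$ except with probability $\epsilon$.

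The laws $p_x$ are measurable functions of the labeled tree. We can therefore approximate them in probability by rational laws that depend only on a bounded neighborhood and on finitely many digits of the labels. Take the approximation so fine that (a), (b) and the bounds involving $D$ still hold except with probability $O(\epsilon)$. Call an uncut edge \emph{good} if they hold for both its half-edges, with nonnegative edge weights in the neighborhoods involved. Only an $O(\epsilon)$ fraction of the edges are not good. Conditions (a) and (b) are preserved when edges are deleted. All requirements now concern bounded neighborhoods, so they persist at nearby densities.

\emph{The matching is uniform.} Replace each clause, with a suitable probability $O(1/N)$, by a random clause with a repeated variable, so that all literals become independent. This affects $o(N)$ neighborhoods. Given the degrees, the factor graph is now a uniform matching of half-edges.

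Color each half-edge by the neighborhood of its directed edge in the universal cover, including signs, positions in clauses and rounded labels. Take the radius large enough to determine goodness and all the laws used in (a) and (b). The reversed edge has the paired color. By induction on the radius, every matching that respects the colors reproduces the same colors. Hence the matching is uniform given the colors; this is the colored configuration model of \cite{BC}.

Keep finitely many good pairs of colors, each of positive limiting frequency, covering all but an $O(\epsilon)$ fraction of the edges. In each pair discard a random $\epsilon$ fraction of the edges, leaving their half-edges free. Nodes with no retained half-edge receive arbitrary states. W.h.p.\ this is a uniform $G$ from an ensemble as in Appendix \ref{app:anneal}. Every partial matching extends to a full one that respects the colors, so (a) and (b) hold in all of them.

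\emph{Counting defects.} Call a clause \emph{sound} if all its edges are in $G$ and the bits agree across them. Call a variable $v$ \emph{sound} if its ball of radius $s$ in the formula is a tree with all clauses sound, and $S_v\le s$. Every $s$-defect is unsound. Soundness is a local property of $(G,\sigma)$, because the colors record the original degrees and signs.

Under a uniform $G$ and the tree law, the mean number of unsound nodes is at most $(\P(S_o>s)+o_\epsilon(1))N<\beta N/2$. By Markov's inequality, the conditional mean given the colors is at most $3\beta N/4$ with probability at least $1/3$. In that case, having more than $\beta N$ unsound nodes has weight $o(1)$ by Lemma \ref{lem:planted}(ii). Lemma \ref{lem:run} completes the proof.
\end{proof}

\section{Correctness of the repair}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
Constants here depend only on $K$. Put $\epsilon=1/(4Ks)$. The expected number of subgraphs of the factor graph with $n$ vertices and $j=\lceil(1+\epsilon)n\rceil$ edges is at most
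\[
\binom{N+M}{n}\binom{n^2}{j}\Big(\frac KN\Big)^j\le\big(C(n/N)^\epsilon\big)^n\qquad(n\le N).
\]
So there is $C_1$ such that, w.h.p.,
\begin{equation}\label{eq:sparse}
\text{every subgraph with $n\le e^{-C_1s}N$ vertices has at most $(1+\epsilon)n$ edges.}
\end{equation}
Also, w.h.p.\ the squared degrees sum to $O(N)$. By Cauchy--Schwarz, the initial set $B_0$ in Algorithm \ref{alg:repair} then has size at most $Ce^{-\lambda s/2}N$. Take $\lambda=2C_1+2$.

\emph{The set $B$ stays small.} A link is critical for its older end. The links form a forest on $B$, rooted at $B_0$ and at the variables added by junctions. A variable with $S_v>s$ has no links, because all its clauses are contained in $B_0$. By Eq.~\ref{eq:S}, every tree of the forest thus has at most $s$ variables. If there are $J$ junctions, then $|B|\le s(|B_0|+KJ)$.

Consider the subgraph formed by $B$, the links with their two edges, and the junctions with their $K$ edges. It has at most $2|B|$ vertices. Its number of edges minus vertices starts at $-|B_0|$. A link leaves this number unchanged, and a junction increases it by at least one. As long as Eq.~\ref{eq:sparse} applies, we get $J\le|B_0|+2\epsilon|B|$, and hence $|B|\le2s(K+1)|B_0|$. For large $s$ this is less than $e^{-C_1s}N/4$. Each step adds at most $K$ variables, so the bound holds until the loop ends.

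\emph{The matching exists.} At the end, every exposed clause is either a link or a non-link contained in $B$. Call the latter \emph{full}. Suppose Hall's condition fails, and take a minimal failing family. It has $|V|+1$ clauses, where $V$ is its set of available variables, and each variable of $V$ is available to at least two of them. Let $n_f$ of these clauses be full.

The links of the family form a forest on $V$. Each of its components has a vertex of degree at most one, which must belong to a full clause of the family. Therefore $|V|\le Ksn_f$. The incidence graph of the family has $n=2|V|+1\le3Ksn_f$ vertices. Its edges outnumber its vertices by $(K-2)n_f+1>\epsilon n$. This contradicts Eq.~\ref{eq:sparse}.

The matching satisfies every exposed clause, and every other clause keeps a true literal outside $B$. All steps take polynomial time, since the values $\min(S_v,s+1)$ are found by $s+1$ iterations of Eq.~\ref{eq:S}.
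\end{proof}

\end{document}
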